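# A SHORT PROOF OF THE GLOBAL CONVERGENCE OF A MODIFIED LIU-STOREY CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

*Li, Chen and Qu proved that their modified LS method with an Armijo-type line search satisfies $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous near it. We give a short, self-contained proof under the same assumptions and obtain the stronger conclusion $\lim\|g_k\|=0$. The proof needs no recursion for the norms of the directions and no estimate at a rejected trial point. For the cautious method with the Armijo or the Wolfe line search, we obtain the same conclusion for every continuously differentiable function with a bounded level set.*

**Keywords:** LS conjugate gradient method; Sufficient descent property; Armijo-type line search; Global convergence.

## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable, with gradient $g$. A nonlinear conjugate gradient method for the problem

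$$\min f(x),\qquad x\in R^n, \tag{1}$$

has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{2}$$

where $g_k=g(x_k)$ and $\alpha_k>0$ is the steplength. We write $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. The classical choices of $\beta_k$, among them the PRP formula and the LS formula of Liu and Storey [1], are surveyed in [2].

Hager and Zhang [3] introduced a correction to $\beta_k$ that gives sufficient descent independently of the line search. Li, Chen and Qu [4] applied a correction of this kind to the LS formula and called the result the MLS method. Their main theorem [4, Theorem 3.2] concerns an Armijo-type line search. It states that $\liminf\|g_k\|=0$ if the level set is bounded and $g$ is Lipschitz continuous near it.

The proof in [4], the only one we know, has the pattern used by Zhang, Zhou and Li [5] for a modified PRP method. A lemma first bounds $\{d_k\}$ by means of a recursion and a geometric series. Two cases are then distinguished according to $\liminf\alpha_k$, and the mean value theorem is applied at a rejected trial point. Li, Feng and Liu [6] proved a related theorem for a descent PRP method.

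Our purpose is to replace this proof by one observation about two consecutive iterations. Near a nonstationary accumulation point, the rank-one matrix that corrects the negative gradient tends to zero. The next direction therefore tends to the negative gradient, and a fixed trial step is accepted along it. This cannot happen infinitely often when $f$ is bounded below. The argument also improves $\liminf$ to $\lim$.

The ingredients have earlier sources.

- Powell [7] observed that a short step turns the PRP direction towards the negative gradient. Gilbert and Nocedal [8] formalized this as Property (∗).
- The closest result in spirit is that of Grippo and Lucidi [9], who proved that all accumulation points of the PRP method are stationary. They control the direction through $\alpha_k\|d_k\|^2$, as we do, but their line search bounds the step by a multiple of $|g_k^Td_k|/\|d_k\|^2$. The line search of [4] imposes no such bound.
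- Writing the direction as a matrix times the gradient goes back to Perry [10].
- Arguing by continuity at a nonstationary accumulation point is classical; see Polak [11] and Bertsekas [12, Section 1.2].

What we contribute is the combination of these ideas for the MLS method. No result of the cited works is used in the proofs.

Section 2 recalls the method and derives its matrix form. Section 3 proves the main theorem. Section 4 treats the cautious method with the Armijo and Wolfe line searches, assuming only that the level set is bounded. The algorithms are unchanged, so we refer to [4] for numerical results.

## 2. The algorithm

Fix $t>1/4$ and put $c=1-\frac1{4t}\in(0,1)$. The MLS method is (2) with

$$\beta_{k+1}=\beta^{\rm MLS}_{k+1}=-\frac{g_{k+1}^Ty_k}{g_k^Td_k}-t\,\frac{\|y_k\|^2\,g_{k+1}^Td_k}{(g_k^Td_k)^2}. \tag{3}$$

The inequality in the next theorem is that of [4, Theorem 2.1]. It follows by completing a square, as in [3].

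**Theorem 2.1.** *Suppose that $g_k^Td_k\ne0$, and let $d_{k+1}$ be given by (2) and (3). Then*

$$d_{k+1}=-(I+A_k+tA_kA_k^T)\,g_{k+1},\qquad\text{where}\quad A_k=\frac{d_ky_k^T}{g_k^Td_k}, \tag{4}$$

*and $g_{k+1}^Td_{k+1}\le-c\|g_{k+1}\|^2$.*

**Proof.** Since $A_kA_k^T=\|y_k\|^2d_kd_k^T/(g_k^Td_k)^2$, formula (3) gives $\beta^{\rm MLS}_{k+1}d_k=-(A_k+tA_kA_k^T)g_{k+1}$. This proves (4). With $v=A_k^Tg_{k+1}$, we obtain

$$-g_{k+1}^Td_{k+1}=\|g_{k+1}\|^2+v^Tg_{k+1}+t\|v\|^2=c\|g_{k+1}\|^2+t\Big\|v+\frac{g_{k+1}}{2t}\Big\|^2. \qquad\square$$

As $d_0=-g_0$, induction shows that, until a zero gradient is met, the directions are defined and satisfy

$$g_k^Td_k\le-c\|g_k\|^2<0. \tag{5}$$

As usual in a convergence analysis, we state the algorithm with stopping tolerance zero.

**Algorithm 2.1** (MLS method with an Armijo-type line search [4]).

*Step 0.* Choose $x_0\in R^n$, $\delta_1>0$ and $\rho\in(0,1)$. Put $k=0$.

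*Step 1.* If $g_k=0$, stop. Otherwise form $d_k$ from (2) and (3).

*Step 2.* Take as $\alpha_k$ the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ for which

$$f(x_k+\alpha d_k)-f(x_k)\le-\delta_1\alpha^2\|d_k\|^4. \tag{6}$$

*Step 3.* Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

If $g(x)^Td<0$, the expansion $f(x+\alpha d)-f(x)=\alpha g(x)^Td+o(\alpha)$ shows that

$$f(x+\alpha d)-f(x)<-\delta_1\alpha^2\|d\|^4\qquad\text{for all small }\alpha>0. \tag{7}$$

By (5) and (7), Step 2 is well defined.

## 3. Global convergence of Algorithm 2.1

The hypotheses are those of [4].

**Assumption 3.1.**

I. The set $\Omega=\{x\in R^n: f(x)\le f(x_0)\}$ is bounded, and hence compact.

II. There are a neighborhood $N$ of $\Omega$ and a constant $L$ such that $\|g(x)-g(z)\|\le L\|x-z\|$ for all $x,z\in N$.

**Theorem 3.2.** *Under Assumption 3.1, Algorithm 2.1 either stops with $g_k=0$ or generates an infinite sequence with*

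$$\lim_{k\to\infty}\|g_k\|=0 .$$

**Proof.** Suppose that the algorithm does not stop, and put $\tau_k=\alpha_k\|d_k\|^2$. By (6), the iterates stay in $\Omega$ and $\delta_1\tau_k^2\le f(x_k)-f(x_{k+1})$. The decreasing sequence $\{f(x_k)\}$ is bounded below, so $\tau_k\to0$. From $\alpha_k\le1$, the bound $\|y_k\|\le L\alpha_k\|d_k\|$ and (5), we get

$$\|x_{k+1}-x_k\|^2\le\tau_k,\qquad \|A_k\|=\frac{\|d_k\|\,\|y_k\|}{|g_k^Td_k|}\le\frac{L\tau_k}{c\|g_k\|^2}. \tag{8}$$

If $g_k\not\to0$, then by compactness there is an infinite index set $K$ along which $x_k\to\bar x$, with $\bar g=g(\bar x)\ne0$. Along $K$, (8) gives $x_{k+1}\to\bar x$ and $A_k\to0$. Hence $d_{k+1}\to-\bar g$ by (4).

By (7), we can fix $\alpha=\rho^j$ such that

$$f(\bar x-\alpha\bar g)-f(\bar x)<-\delta_1\alpha^2\|\bar g\|^4 .$$

By continuity, this $\alpha$ passes the test (6) at iteration $k+1$ for all large $k\in K$. For these $k$ we have $\alpha_{k+1}\ge\alpha$, and so

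$$\tau_{k+1}\ge\alpha\|d_{k+1}\|^2\to\alpha\|\bar g\|^2>0 .$$

This contradicts $\tau_k\to0$. $\square$

**Remark 3.3.** The proof is local. Without Assumption 3.1, it shows that an accumulation point $\bar x$ of $\{x_k\}$ is stationary whenever $g$ is Lipschitz continuous near $\bar x$. Indeed, $f(x_k)$ decreases to $f(\bar x)$, so $\tau_k\to0$ still holds. The Lipschitz condition is needed only for the pairs $x_k,x_{k+1}$ with $k\in K$ large, and both points tend to $\bar x$.

## 4. Global convergence of the cautious method with the Armijo and Wolfe line searches

The Armijo line search takes as $\alpha_k$ the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ for which

$$f(x_k+\alpha d_k)-f(x_k)\le\delta\alpha\,g_k^Td_k, \tag{9}$$

where $\delta,\rho\in(0,1)$. The Wolfe line search takes any $\alpha>0$ that satisfies both (9) and

$$g(x_k+\alpha d_k)^Td_k\ge\sigma g_k^Td_k, \tag{10}$$

where $0<\delta\le\sigma<1$. For these searches, [4] adds a cautious rule of the kind used in [13, 14]. Given $\varepsilon_1>0$, it sets $d_0=-g_0$ and

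$$d_{k+1}=\begin{cases}-g_{k+1},&\text{if }|g_k^Td_k|<\varepsilon_1\|d_k\|,\\[2pt] -g_{k+1}+\beta_{k+1}^{\rm MLS}d_k,&\text{otherwise.}\end{cases} \tag{11}$$

**Algorithm 4.1** (Cautious MLS method [4]). Run Algorithm 2.1 with the directions (11) in Step 1, and with either the Armijo or the Wolfe line search in Step 2.

In the first case of (11) we put $A_k=0$. Then the formula for $d_{k+1}$ in (4) and the inequality (5) remain valid.

An Armijo step exists because (9) holds strictly for all small $\alpha>0$. Under Assumption 3.1(I), $f$ is bounded below, so $f(x_k+\alpha d_k)-\delta\alpha g_k^Td_k$ attains its minimum over $\alpha\ge0$ at a positive $\alpha$. This minimizer satisfies (9) and (10), so a Wolfe step also exists.

The next theorem contains Theorems 4.2 and 4.3 of [4], which assume both parts of Assumption 3.1 and conclude that $\liminf\|g_k\|=0$.

**Theorem 4.2.** *Under Assumption 3.1(I) alone, Algorithm 4.1 with either line search stops with $g_k=0$ or generates an infinite sequence with $\lim_{k\to\infty}\|g_k\|=0$.*

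**Proof.** Suppose that the algorithm does not stop. By (5) and (9), the iterates stay in $\Omega$ and $\alpha_kg_k^Td_k\to0$. In particular, $\{g_k\}$ is bounded. Rule (11) gives $\|A_k\|\le\|y_k\|/\varepsilon_1$, so $\{d_k\}$ is bounded by (4).

If $g_k\not\to0$, there is an infinite index set $K$ along which $(x_k,d_k)\to(\bar x,\bar d)$, with $\bar g=g(\bar x)\ne0$. By (5), $\bar g^T\bar d<0$. Hence $\alpha_k\to0$ along $K$.

For the Armijo line search, fix $\alpha=\rho^j$ with $f(\bar x+\alpha\bar d)-f(\bar x)<\delta\alpha\bar g^T\bar d$. By continuity, this $\alpha$ satisfies (9) for all large $k\in K$. Thus $\alpha_k\ge\alpha$ for these $k$, a contradiction.

For the Wolfe line search, we have $x_k+\alpha_kd_k\to\bar x$ along $K$. Passing to the limit in (10) gives $\bar g^T\bar d\ge\sigma\bar g^T\bar d$. This is impossible, since $\sigma<1$ and $\bar g^T\bar d<0$. $\square$
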